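\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\newcommand{\ty}{\operatorname{ty}}
\newcommand{\hty}{\widehat{\operatorname{ty}}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cC}{\mathcal C}
\newcommand{\cA}{\mathcal A}
\newcommand{\cU}{\mathcal U}

\begin{document}
\title{Model detection for mode varying coefficient models under unimodality:
the exact honest threshold and the limits of consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each coefficient of a mode varying coefficient model is zero, constant or varying. We ask how well the three cases can be told apart when false findings must be controlled under unimodality of the errors alone. We construct a confidence set and a detection rule that are valid at every sample size, for every design and for all conditionally unimodal errors. For coefficients of smoothness $t$ and error densities with a smooth nondegenerate peak, the rule finds every effect larger than a constant times $n^{-2t/(10t+1)}$. This order is optimal at every such distribution, and it is the same for constant effects as for varying ones. Hence no valid rule has the oracle property, even when the true errors are independent and normal. We determine the threshold for other peak shapes, and its dependence on the error level, with no logarithmic gap. We also show that consistent detection is possible over every countable union of compact classes of coefficients. It is impossible over all continuous coefficients, even in a randomized experiment.
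\end{abstract}

\begin{quote}
\noindent{\sl MSC2020 subject classifications}: Primary 62G10; secondary 62G08, 62G15.
\end{quote}

\section{Introduction}
Let $(Y_i,X_i,U_i)$, $i=1,\ldots,n$, be independent copies of $(Y,X,U)$ from the varying coefficient model \cite{HT}
\begin{equation}\label{model}
Y=X^\top\alpha(U)+\epsilon .
\end{equation}
Here $X=(X^{(0)},\ldots,X^{(p)})^\top\in\{1\}\times[-1,1]^p$, $U\in[0,1]$, and $\alpha=(\alpha_0,\ldots,\alpha_p)^\top$ is unknown. In mode regression the conditional law of $\epsilon$ peaks at zero, so $X^\top\alpha(U)$ is the most likely response.

Three questions determine the structure of \eqref{model}: whether a coefficient varies, whether a varying coefficient is nonzero, and whether a constant coefficient is nonzero. For means and quantiles, penalized methods answer them together \cite{TWZS}. A central property of the mean model is that constant coefficients can be handled at the rate that would hold if the varying ones were known \cite{FH}. We call this the oracle property.

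Linear mode regression is developed in \cite{Lee,KS,YL}. Ma, Du and Wang \cite{MDW} posed the three questions for the mode and proposed a penalized spline method. Their bandwidth is of the order of the error scale, as in \cite{YLL}. Such a criterion targets the peak of a smoothed density, which under skewness need not be the mode. Yao and Xiang \cite{YX} estimate the true mode coefficients with a shrinking bandwidth. Ullah, Wang and Yao \cite{UWY} treat the partially linear case and give an asymptotic goodness-of-fit test. Both papers assume that the error density has several derivatives. For the mode of a single sample, valid inference needs only a shape constraint \cite{DW,DoW,WR}. We know of no corresponding theory for the structure of \eqref{model}.

This paper provides one. Call a rule \emph{honest} at level $\eta$ if, for all unimodal errors, it overstates the structure with probability at most $\eta$. Suppose the coefficients have H\"older smoothness $t>1$ and the true error density falls from its peak like $|e|^\kappa$, where $\kappa\ge1$. We prove that the smallest effect that an honest rule can detect with probability $1-\eta$ has the exact order
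\begin{equation}\label{delta}
\delta=\Big(\frac{\sqrt{\log(1/\eta)}}{n}\Big)^{2t/(2qt+1)},\qquad q=2\kappa+1 .
\end{equation}
This holds for all three questions. The upper bound allows the error law to depend on the covariates in an arbitrarily rough way. The lower bound holds at each distribution separately, even for a rule designed for that distribution. Thus one constant effect is as hard to establish as a varying effect of unknown shape, and the oracle property fails for every $t$. We then turn to pointwise consistency, which is the goal in \cite{MDW}. It needs nothing of the errors beyond unimodality with a unique mode, but it needs more than continuity of the coefficients.

Several ideas are borrowed. Local tests of monotonicity are a standard route to the mode \cite{DW,WR}. Confidence balls built from the estimated distance to a pilot go back to \cite{Li,RV}. That distance cannot be estimated directly here, since a unimodal density may be almost flat over a long stretch. We instead predict the local slopes of the density from a wider window, and certify the predictions jointly. The lower bound uses random sign priors \cite{IS}, and one version correlates two nuisance functions as in \cite{RTLV}. The consistency results follow the topological approach of \cite{LS,DP}. The closest impossibility results concern conditional independence \cite{SP,Su}. Ours holds under a known independent design, where the corresponding problem for the mean is trivial.

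Section 2 gives the method and the theorems. Section 3 contains examples and Section 4 concludes. The proofs are in the Appendix.

\section{Main Results}
Write $Z=(X,U)$ and $m_a(z)=x^\top a(u)$. Fix $t>1$ and put $r=\lceil t\rceil-1$. Let $\cH(L)$ be the set of functions $g$ on $[0,1]$ with
\[
\max_{i\le r}\|g^{(i)}\|_\infty\le L,\qquad |g^{(r)}(u)-g^{(r)}(u')|\le L|u-u'|^{t-r}.
\]
A law is \emph{unimodal about} $y_0$ if its distribution function is convex on $(-\infty,y_0)$ and concave on $(y_0,\infty)$. Let $\cU$ be the set of pairs $(P,\alpha)$ such that $\alpha\in\cH(L)^{p+1}$ and, under $P$, the law of $Y$ given $Z$ is unimodal about $m_\alpha(Z)$.

The type $\ty(g)$ is $0$ if $g=0$, is $1$ if $g$ is a nonzero constant, and is $2$ otherwise. A detector $(\hty_j)_{j=0}^p$ is \emph{$\eta$-honest} if
\begin{equation}\label{honest}
P\{\hty_j\le\ty(\alpha_j)\text{ for all }j\}\ge1-\eta\qquad\text{for all }(P,\alpha)\in\cU .
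\end{equation}
Some shape assumption is needed in \eqref{honest}. Without one, a tall spike of negligible mass could move the mode anywhere.

\subsection{Pilot estimation and sign statistics}
Split the data into three parts of size $\lfloor n/3\rfloor$. Let $\phi_b$ be the $N(0,b^2)$ density, and divide $[0,1]$ into $k_0$ equal intervals. On each interval $I$, let $\hat\alpha$ maximize
\begin{equation}\label{pilot}
\sum_{i\in\text{part 1},\ U_i\in I}\phi_b\{Y_i-m_v(Z_i)\}.
\end{equation}
The maximum is over vectors $v$ of polynomials of degree at most $r$ whose coefficients, after $I$ is rescaled to $[0,1]$, lie in $n^{-1}\mathbb Z\cap[-L,L]$. This is the criterion of \cite{MDW} with a shrinking bandwidth. Put $\hat m=m_{\hat\alpha}$.

For a level $h\in(0,1]$, divide $[0,1]$ into $k_h=\lceil h^{-1/t}\rceil$ equal \emph{bins}. Divide each bin into $M$ equal pieces, and $[-1,1]^p$ into $M^p$ equal cubes. A \emph{box} is the product of a cube and a piece. A \emph{cell} $c=(B,s)$ is a box $B$ together with a side $s\in\{-1,1\}$. There are $J_h=2M^{p+1}k_h$ cells of level $h$.

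An observation \emph{falls in $c$ at width $h'$} if
\[
Z\in B\quad\text{and}\quad 0<s\{Y-\hat m(Z)\}\le2h' .
\]
Its \emph{sign} is $+1$ if $s\{Y-\hat m(Z)\}\le h'$, and $-1$ otherwise. A vector of functions $a$ \emph{contradicts} a cell $c$ of level $h$ if
\[
s(m_a-\hat m)>2h\quad\text{throughout }B .
\]
If the true $\alpha$ contradicts $c$, unimodality forces the expected sign in $c$ at width $h$ to be nonpositive.

\subsection{Algorithm}
\noindent{\bf Step 1.} Compute $\hat m$ from part 1.

\smallskip\noindent{\bf Step 2.} For each level $h$, put $H=\max(h,\sqrt\delta)$. For each cell $c$ of that level, let $\bar S_c$ be the average sign of the observations of part 2 that fall in $c$ at width $H$, or $0$ if there are none. Predict the expected sign at width $h$ by
\[
\nu_c=(h/H)^\kappa\bar S_c .
\]

\smallskip\noindent{\bf Step 3.} List, in order of index, the observations of part 3 that fall in $c$ at width $h$. Let $N_c$ be half their number, rounded down. Let $\bar S_c'$ and $\bar S_c''$ be the average signs of the first $N_c$ and of the next $N_c$. Compute
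\[
\hat T_h=\sum_{c:N_c\ge1}N_c(\bar S_c'-\nu_c)(\bar S_c''-\nu_c),\qquad
\Lambda_h(a)=\sum_{c:\ a\text{ contradicts }c}N_c\max(\nu_c,0)^2 .
\]

\smallskip\noindent{\bf Step 4.} Report
\begin{equation}\label{set}
\cC=\big\{a\in\cH(L)^{p+1}:\ \Lambda_h(a)\le\tfrac32(\hat T_h+R_h)\text{ at every level }h\big\}
\end{equation}
and $\hty_j=\min_{a\in\cC}\ty(a_j)$, with $\hty_j=0$ if $\cC$ is empty.

\smallskip
At the finest level the signal-to-noise ratio of each cell tends to zero, so no single cell is informative. The statistic $\hat T_h$ certifies that most predictions are close to the truth. This excludes every $a$ that contradicts many of them.

\subsection{Selection of parameters}
Take $\delta$ from \eqref{delta}, and use the levels $h=2^l\delta\le1$, $l=0,1,\ldots$. Set
\[
b=\Big(\frac{\log n}{n}\Big)^{t/((q+2)t+2)},\quad k_0=\lceil b^{-2/t}\rceil,\quad
x_h=\log\frac{8h}{\delta\eta},\quad R_h=2\sqrt{J_hx_h}+2x_h .
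\]
The integer $M$ is a large constant. The choices of $\kappa$ and $M$ affect power but never validity. One may therefore intersect the sets \eqref{set} for a fixed finite list of values of $\kappa$, dividing $\eta$ among them. The order of the threshold is unchanged.

\subsection{Theoretical properties}
We use the following conditions, in which $K>1$ and $\kappa\ge1$ are constants.
\begin{enumerate}[(C1)]
\item $\alpha\in\cH(L)^{p+1}$.
\item The law of $\epsilon$ given $Z$ is unimodal about $0$.
\item $U$ has a density with values in $[1/K,K]$, and the smallest eigenvalue of $E(XX^\top\mid U)$ is at least $1/K$.
\item Given $Z=z$, the error has a density $f_z\le K$ that is absolutely continuous on $[-1/K,1/K]$, with $f_z(0)\ge1/K$. For some $w_z\in[1/K,K]$ and almost every $|e|\le1/K$,
\[
\big|f_z'(e)+\kappa w_z\operatorname{sgn}(e)|e|^{\kappa-1}\big|\le K|e|^\kappa .
\]
\end{enumerate}
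Conditions (C1) and (C2) define $\cU$. No continuity in $z$ is assumed anywhere. Constants such as $c,C,n_0,\tau_0$ depend only on $(p,t,L,K,\kappa)$.

\begin{theorem}\label{upper}
\begin{enumerate}[(a)]
\item Under (C1) and (C2), $P(\alpha\in\cC)\ge1-\eta$ for all $n\ge3$ and $0<\eta\le1/4$, whichever $\kappa$ and $M$ are used. Hence the detector is $\eta$-honest.
\item There are $M,C,n_0$ such that the following holds under (C1)--(C4), for $n\ge n_0$ and $n^{-2}\le\eta\le1/4$. With probability at least $1-\eta$,
\[
\alpha\in\cC\qquad\text{and}\qquad\sup_{a\in\cC}\max_j\|a_j-\alpha_j\|_2\le C\delta .
\]
\end{enumerate}
\end{theorem}

On the event in (b), no type is overstated. Every coefficient with $\|\alpha_j\|_2>C\delta$ is selected, and every coefficient at $L_2$ distance more than $C\delta$ from the constants is declared varying. The next theorem shows that none of these guarantees can be improved in order.

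\begin{theorem}\label{lower}
Let $n\ge n_0$, $n^{-2}\le\eta\le1/4$ and $0<\tau\le\tau_0$. Let $(P,\alpha)$ be any model satisfying (C1)--(C4) with $\alpha_0\in\cH(L/2)$. Let $j\ge1$, and let $a\in\cH(L)$ satisfy $\|\alpha_j-a\|_\infty\le\tau\delta$. Then every $\eta$-honest detector satisfies
\begin{equation}\label{miss}
P\{\hty_j\le\ty(a)\}\ge\max\Big\{\sqrt\eta,\ 1-\eta-\big(\eta^{-C\tau^2}-1\big)^{1/2}\Big\}.
\end{equation}
It suffices that honesty hold over the models in $\cU$ with the design of $P$ and unique conditional modes.

Suppose further that $\kappa=2$ and $f_z''\le-1/K$ on $[-1/K,1/K]$. Then it suffices that honesty hold over those of these models whose conditional densities of $Y$ differ from those under $P$ by at most $C\sqrt\tau$ in $C^2$ norm, and are log-concave if those under $P$ are.
\end{theorem}

Take $a=0$ for the two selection problems, and $a$ constant for the detection of variation. For an effect of any fixed shape, both error probabilities can be held to $\eta$ when its size exceeds $C\delta$, and this is impossible when its size is below $c\delta$. Here the constants also depend on the shape. For fixed $\eta$, an effect of size $o(\delta)$ is found with probability at most $\eta+o(1)$.

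The last theorem drops (C1) and the uniformity in \eqref{honest}. Types are now understood up to null sets.

\begin{theorem}\label{consist}
\begin{enumerate}[(a)]
\item Let $\cA$ be a countable union of compact subsets of $L_1[0,1]$. There is a sequence of detectors with the following property. Suppose that all $\alpha_j\in\cA$, that (C3) holds, and that $\epsilon$ given $Z$ is unimodal about $0$ and about no other point. Then, almost surely, $\hty_j=\ty(\alpha_j)$ for all $j$ and all large $n$.
\item Let $\cA$ be a Banach space of continuous functions with $\|\cdot\|_\infty\le\|\cdot\|_{\cA}$ and $\liminf_{l\to\infty}\|\cos(2\pi l\,\cdot)\|_{\cA}<\infty$, for example $C[0,1]$. Let $p=1$, let $U$ be uniform, and let $X^{(1)}\in\{0,1\}$ be a fair coin independent of $U$. Consider the models with $\alpha_0\in\cA$, $\alpha_1\equiv\theta$, and infinitely differentiable log-concave error densities with mode $0$ and $f_z''(0)<0$. Suppose that $P(\hty_1\ne0)\to0$ in every such model with $\theta=0$. Then for every $\eta>0$ there is such a model with $\theta\ne0$ in which $\limsup_nP(\hty_1\ne0)\le\eta$.
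\end{enumerate}
\end{theorem}

\section{Examples}
\subsection{Smooth peaks and cusps}
Normal and Student errors satisfy (C4) with $\kappa=2$. So does any skewed unimodal density with a bounded third derivative and negative curvature at its mode. Laplace errors satisfy it with $\kappa=1$. The errors may be multiplied by any measurable scale function that is bounded away from $0$ and $\infty$. For fixed $\eta$, the thresholds are
\[
n^{-2t/(10t+1)}\quad(\kappa=2),\qquad n^{-2t/(6t+1)}\quad(\kappa=1).
\]
Both exceed the order $n^{-t/(2t+1)}$ in the tuning condition of \cite{MDW}. A rule that reliably selects effects close to that order cannot be honest.

\subsection{Failure of the oracle property}
Suppose the other coefficients are known, and we test $\alpha_j\equiv0$ against $\alpha_j\equiv\theta$ for a small $\theta>0$. By (C3), $P(sX^{(j)}\ge c)\ge c$ for some side $s$. On this set, form signs on side $s$ at width $h=c\theta/2$, around the mode function given by the null. Under every unimodal null their mean is nonnegative. Under an alternative satisfying (C4), it is at most $-c'h^\kappa$, and the number of signs is of order $nh$. By Hoeffding's inequality, an honest sign test detects $\theta=Cn^{-1/q}$ at fixed $\eta$.

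By Theorem \ref{lower}, this rate is lost once the intercept is allowed to vary. That is so even if the data come from $Y=\theta X^{(1)}+\epsilon$ with independent standard normal errors. The exponent is set by the smoothness $t$ that the rule must guard against, although here nothing actually varies.

\subsection{The boundary of consistency}
Theorem \ref{consist}(a) covers, with one detector, all functions that are H\"older of some unknown positive order or have bounded variation. For an exact boundary, take weights $\omega_l\ge1$ and
\[
\cA=\Big\{\sum_{l\ge0}b_l\cos(2\pi lu):\ \sum_l\omega_l|b_l|<\infty\Big\}.
\]
The balls of this space are compact in $C[0,1]$ when $\omega_l\to\infty$, and part (b) applies otherwise. So consistent detection is possible if and only if $\omega_l\to\infty$. In the mean version of the experiment in (b), the difference of the two group means gives a consistent test for every bounded $\alpha_0$.

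\section{Conclusion}
The structure of a mode varying coefficient model can be inferred with finite-sample error control under unimodality alone. The price is the threshold \eqref{delta}, which constant and varying effects share.

Our results are for fixed $p$, and the number of cells grows exponentially with $p$. We have not sought an efficient implementation of \eqref{set}. The power bound uses the expansion (C4), and the threshold for peaks without such an expansion is not determined here.

\appendix
\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
For a vector of functions $v$, write $\|v\|_I=\max_j\sup_I|v_j|$.

\begin{lemma}\label{conc}
Let $V_c',V_c''$, $c=1,\ldots,J$, be independent. Suppose that for $V\in\{V_c',V_c''\}$ and all real $\lambda$, $Ee^{\lambda(V-\Delta_c)}\le e^{\lambda^2/2}$. For $x>0$ put
\[
\hat T=\sum_cV_c'V_c'',\qquad T=\sum_c\Delta_c^2,\qquad R=2\sqrt{Jx}+2x .
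\]
Each of the inequalities $T\le\frac32(\hat T+R)$ and $\hat T\le2T+R$ holds with probability at least $1-e^{-x}$.
\end{lemma}
\begin{proof}
Let $G',G''$ be independent standard normal variables. Conditioning on one factor at a time gives, for $|\lambda|\le1/2$,
\[
Ee^{\lambda V_c'V_c''}\le Ee^{\lambda(\Delta_c+G')(\Delta_c+G'')}
=\frac{e^{\lambda\Delta_c^2/(1-\lambda)}}{\sqrt{1-\lambda^2}}
\le e^{\lambda^2+\lambda\Delta_c^2/(1-\lambda)} .
\]
Multiply over $c$ and apply Markov's inequality with $\lambda=\pm\min(1/2,\sqrt{x/J})$. For these values $J|\lambda|+x/|\lambda|\le R$.
\end{proof}

\begin{lemma}\label{ball}
Under (C3) there is $c_1\in(0,1)$ such that, for every interval $I\subset[0,1]$ and every vector $v$ of polynomials of degree at most $r$,
\[
P\{|m_v(Z)|\ge c_1\|v\|_I\mid U\in I\}\ge c_1 .
\]
\end{lemma}
\begin{proof}
By (C3) and the equivalence of norms on polynomials,
\[
E(m_v^2\mid U\in I)\ge K^{-3}|I|^{-1}\int_I\sum_jv_j^2\ge c\|v\|_I^2 .
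\]
The claim follows because $|m_v|\le(p+1)\|v\|_I$ when $U\in I$.
\end{proof}

\begin{lemma}\label{pil}
Under (C1)--(C4) and for $n\ge n_0$, with probability at least $1-n^{-3}$,
\[
\sup_z|\hat m(z)-m_\alpha(z)|\le\rho:=Cb^2 .
\]
\end{lemma}
\begin{proof}
Let $F_z=\phi_b*f_z$. Let $G(y)=E|y+N|^\kappa$ with $N$ standard normal. The function $G$ is smooth and even, and $G''>0$. The total variation of $f_z$ is at most $2K$. Hence, for $|y|\le b$, the region $|e|>1/K$ contributes an exponentially small amount to $F_z'(y)=\int\phi_b(y-e)\,df_z(e)$. By (C4), $F_z'(y)=-w_zb^{\kappa-1}G'(y/b)+O(b^\kappa)$. Therefore
\[
F_z(0)-F_z(y)=w_zb^\kappa\{G(y/b)-G(0)\}+O(b^\kappa|y|),\qquad|y|\le b .
\]
This is $O(b^{\kappa+2})$ when $y=O(b^2)$, and it is positive at $y=\pm b$. The convolution of a unimodal law with a log-concave density is unimodal \cite{Ib}. So $F_z(y)\le F_z(\pm b)$ when $\pm y\ge b$, and for all $y$,
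\begin{equation}\label{margin}
F_z(0)-F_z(y)\ge cb^{\kappa-2}\min(|y|,b)^2-Cb^{\kappa+2}.
\end{equation}

Fix one of the $k_0$ intervals $I$. Rounding the Taylor polynomial of $\alpha$ gives a candidate $v^*$ with $\|v^*-\alpha\|_I\le Cb^2$. For another candidate $v$, put $D=\min(\|v-v^*\|_I,b)$ and
\[
W=1\{U\in I\}\big[\phi_b\{Y-m_{v^*}(Z)\}-\phi_b\{Y-m_v(Z)\}\big].
\]
Then $|W|\le CD/b^2$. Since $f_z\le K$, also $EW^2\le CD^2/(k_0b^3)$. If $D\ge C_2b^2$ with $C_2$ large, \eqref{margin} and Lemma \ref{ball} give $EW\ge cb^{\kappa-2}D^2/k_0$. By Bernstein's inequality, the probability that $v$ scores at least as high as $v^*$ in \eqref{pilot} is at most
\[
\exp(-cnb^{2\kappa-1}D^2/k_0)\le\exp(-cC_2^2\log n).
\]
There are at most $n^C$ pairs $(I,v)$. For $C_2$ large, with probability at least $1-n^{-3}$, every maximizer therefore has $D<C_2b^2<b$.
\end{proof}

\subsection*{Proof of Theorem \ref{upper}}
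(a) Condition on part 1. Let $\pi_c(h')$ be the probability of falling in $c$ at width $h'$. Let $\mu_c(h')$ be the expected sign given this event, or $0$ if $\pi_c(h')=0$. For a level $h$, put
\[
T_h=\sum_cN_c\{\mu_c(h)-\nu_c\}^2 .
\]
Condition also on part 2, and on the cell of level $h$, if any, in which each observation of part 3 falls at width $h$. The signs are then independent with means $\mu_c(h)$. By Hoeffding's lemma, Lemma \ref{conc} applies to $\sqrt{N_c}(\bar S_c'-\nu_c)$ and $\sqrt{N_c}(\bar S_c''-\nu_c)$, taken as $0$ when $N_c=0$. Since $\sum_he^{-x_h}\le\eta/4$, with probability at least $1-\eta/2$,
\begin{equation}\label{both}
T_h\le\tfrac32(\hat T_h+R_h)\quad\text{and}\quad\hat T_h\le2T_h+R_h\qquad\text{at every level.}
\end{equation}

Suppose $\alpha$ contradicts $c=(B,s)$. For $z\in B$, the conditional law of $s\{Y-\hat m(z)\}$ is unimodal about a point greater than $2h$. It gives no more mass to $(0,h]$ than to $(h,2h]$. Thus $\mu_c(h)\le0$, and $\max(\nu_c,0)\le|\nu_c-\mu_c(h)|$. It follows that $\Lambda_h(\alpha)\le T_h$. So \eqref{both} implies $\alpha\in\cC$, and then $\hty_j\le\ty(\alpha_j)$ for all $j$.

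\medskip\noindent
(b) We have $n\delta^q=\{\delta^{-1/t}\log(1/\eta)\}^{1/2}$. Since $t>1$ and $q\ge3$, we also have $(q+2)t+2<2qt+1$. Consequently, for large $n$ and every level $h=2^l\delta$,
\begin{equation}\label{orders}
\rho\log n\le\delta,\qquad k_h\log n\le n\delta^{q-1/2},\qquad R_h\le C(l+1)n\delta^q .
\end{equation}
In particular $nh/k_h\ge\delta^{-3/2}\log n$. Fix a value of part 1 for which the bound of Lemma \ref{pil} holds.

\smallskip\emph{Step 1: expected signs.}
Let $h_0$ be a small constant and $\delta\le h'\le h_0$. By (C4), the conditional density of $s\{Y-\hat m(z)\}$ at $e\in(0,2h']$ is
\[
f_z(0)-w_ze^\kappa+O\{(h')^{\kappa-1}\rho+(h')^{\kappa+1}\}.
\]
Integrate over the two halves of the window and over $z\in B$. For every cell with $P(Z\in B)>0$,
\begin{equation}\label{expand}
\pi_c(h')\asymp h'P(Z\in B),\qquad\mu_c(h')=\omega_c(h')^\kappa\{1+O(\rho/h'+h')\},
\end{equation}
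where
\[
\omega_c=\frac{2^\kappa-1}{\kappa+1}\cdot\frac{E(w_Z\mid Z\in B)}{E\{f_Z(0)\mid Z\in B\}}\asymp1 .
\]
The number $\omega_c$ does not depend on $h'$. Choose $h_0$ so that $\mu_c(h')\ge c(h')^\kappa$ for large $n$. From now on consider only levels $h\le h_0$. For these, also $H\le h_0$.

\smallskip\emph{Step 2: the predictions are accurate.}
Let $N_c^*$ be the number of observations of part 2 that fall in $c$ at width $H$. There are at most $n^2$ cells in all. By the Chernoff and Hoeffding bounds, with probability at least $1-n^{-3}$, all cells satisfy
\begin{equation}\label{counts}
\begin{gathered}
cn\pi_c(h)-C\log n\le N_c\le Cn\pi_c(h)+C\log n,\qquad N_c^*\ge cn\pi_c(H)-C\log n,\\
N_c^*\{\bar S_c-\mu_c(H)\}^2\le C\log n .
\end{gathered}
\end{equation}
Work on this event and on \eqref{both}. Together with Lemma \ref{pil}, the total failure probability is at most $\eta/2+2n^{-3}\le\eta$.

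Since $\pi_c(h)\le\pi_c(H)$, we have $N_c\le C(N_c^*+\log n)$. As $|\bar S_c-\mu_c(H)|\le2$, this gives $N_c\{\bar S_c-\mu_c(H)\}^2\le C\log n$. Also $\sum_cN_c\le Cnh$. The difference $\mu_c(h)-(h/H)^\kappa\mu_c(H)$ vanishes if $h\ge\sqrt\delta$. Otherwise it is $O\{h^\kappa(\rho/h+\sqrt\delta)\}$ by \eqref{expand}. Hence
\begin{equation}\label{Tbound}
T_h\le Cnh^q(\rho^2/h^2+\delta)\,1\{h<\sqrt\delta\}+C(h/H)^{q-1}k_h\log n .
\end{equation}

\smallskip\emph{Step 3: a distant $a$ contradicts many cells.}
Let $a\in\cC$. Call a bin $I$ of level $h$ \emph{bad} if $\|a-\alpha\|_I\ge C_1h$, and let $\beta_h$ be the fraction of bad bins. On a bad bin, the Taylor polynomial $v$ of $a-\alpha$ satisfies
\[
\|a-\alpha-v\|_I\le2Lh,\qquad\|v\|_I\ge(C_1-2L)h .
\]
By the equivalence of norms on polynomials, $m_v$ oscillates by at most $C_0\|v\|_I/M$ on each box over $I$, where $C_0$ depends only on $p$ and $t$. Fix $M\ge2C_0/c_1$. By Lemma \ref{ball}, one of the $M^{p+1}$ boxes over $I$, say $B$, has $P(Z\in B)\ge c/k_h$ and meets $\{|m_v|\ge c_1\|v\|_I\}$. For one side $s$, we then have $sm_v\ge c_1\|v\|_I/2$ throughout $B$. If $C_1$ is large, then on $B$,
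\[
s(m_a-\hat m)\ge\tfrac12c_1(C_1-2L)h-2(p+1)Lh-\rho>2h .
\]
So $a$ contradicts $c=(B,s)$. By \eqref{orders}--\eqref{counts}, this cell has $N_c\ge cnh/k_h$ and $\mu_c(h)\ge ch^\kappa$.

For $\mu\ge0$ we have $\mu^2\le2\max(\nu,0)^2+2(\mu-\nu)^2$. Sum this over one such cell for each of the $\beta_hk_h$ bad bins. Using \eqref{set} and \eqref{both},
\[
cnh^q\beta_h\le2\Lambda_h(a)+2T_h\le C(T_h+R_h).
\]

\smallskip\emph{Step 4: summing the levels.}
By \eqref{orders} and \eqref{Tbound}, for $h=2^l\delta\le h_0$,
\[
h^2\beta_h\le C\Big[\rho^2+h^2\delta\,1\{h<\sqrt\delta\}+hH^{1-q}\delta^{q-1/2}+(l+1)2^{-(q-2)l}\delta^2\Big].
\]
Each of the four terms sums to $O(\delta^2)$. For the first, there are $O(\log n)$ levels. The second and fourth are immediate. For the third, $hH^{1-q}$ decreases geometrically on both sides of $h=\sqrt\delta$, so the sum is $O(\delta^{(q+1)/2})$.

The function $\max_j|a_j-\alpha_j|$ is at most $2L$, and it exceeds $C_1h$ on a set of length at most $\beta_h$. The largest level not exceeding $h_0$ is at least $h_0/2$. Hence
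\[
\max_j\|a_j-\alpha_j\|_2^2\le C\delta^2+C\sum_{h\le h_0}h^2\beta_h\le C\delta^2 .
\]
The event used does not depend on $a$, so this proves (b).\qed

\subsection*{Proof of Theorem \ref{lower}}
We move the conditional mode at random while keeping the average conditional density unchanged.

Let $k=\lceil\delta^{-1/t}\rceil$. Take a smooth $\varphi$ supported in $(-1,1)$ with $\sum_{l\in\mathbb Z}\varphi(y-l)^2=1$. For independent uniform signs $\xi_0,\ldots,\xi_k$, put
\[
g(u)=\sigma\sum_{l=0}^k\xi_l\varphi(ku-l),\qquad
\theta(z)=x^{(j)}\{a(u)-\alpha_j(u)\},\qquad e^*=g(u)+\theta(z).
\]
Then $E_\xi g=0$, $E_\xi g^2=\sigma^2$, $|g|\le\sqrt2\sigma$ and $|\theta|\le\tau\delta$. Each of the events $g(u)\ge\sigma$ and $g(u)\le-\sigma$ has probability at least $1/4$. We will take $\sigma\le\sqrt\tau\delta$. Thus $g\in\cH(C\sigma k^t)\subset\cH(L/2)$ for small $\tau_0$.

We construct densities $\tilde f_z$, depending on $\xi$ only through $g(u)$, such that
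\begin{equation}\label{goal}
\tilde f_z\text{ is unimodal about }e^*,\qquad E_\xi\tilde f_z=f_z,\qquad
\int\frac{(\tilde f_z-f_z)^2}{f_z}\le C\tau\delta^q .
\end{equation}
Let $P_\xi$ have the design of $P$, and let $Y-m_\alpha(Z)$ have conditional density $\tilde f_Z$ under $P_\xi$. This is a model in $\cU$ with intercept $\alpha_0+g$ and $j$th coefficient $a$.

\smallskip\emph{General construction.}
Take $\sigma=2\tau\delta$, so that $|\theta|\le\sigma/2$ and $|e^*|<2\sigma$. For $e\ne0$, put
\[
W(e)=\frac{1\{e(e-e^*)>0\}}{\Pr_\xi\{e(e-e^*)>0\}} .
\]
Then $0\le W\le4$ and $E_\xi W=1$. Moreover $W=1$ for $|e|\ge2\sigma$, and $W=0$ between $0$ and $e^*$. For $i=0,1$, let $I_i=\int_{-2\sigma}^{2\sigma}e^if_z'(e)\{W(e)-1\}\,de$. These have mean zero, and $|I_i|\le C\sigma^{\kappa+i}$ by (C4).

Fix bounded functions $\chi_0,\chi_1$ supported in $[1/2,1]$ with $\int y^i\chi_{i'}(y)\,dy=1\{i=i'\}$ for $i,i'\in\{0,1\}$. With $\lambda=C_3\sigma$ and $C_3\ge4$, define
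\[
D(e)=f_z'(e)\{W(e)-1\}-\frac{I_0}{\lambda}\chi_0(e/\lambda)-\frac{I_1}{\lambda^2}\chi_1(e/\lambda),\qquad
\tilde f_z(e)=f_z(e)+\int_{-\infty}^eD .
\]
Since $\int D=\int eD=0$, the difference $\tilde f_z-f_z$ vanishes outside $[-\lambda,\lambda]$ and has integral zero. Its mean over $\xi$ is zero.

On $[\lambda/2,\lambda]$ we have $f_z'\le-c\lambda^{\kappa-1}$, while the two correction terms are $O(\sigma^\kappa/\lambda)$. So $\tilde f_z'\le0$ there if $C_3$ is large. Elsewhere in $[-\lambda,\lambda]$, $\tilde f_z'=f_z'W$. Thus $\tilde f_z$ is nondecreasing to the left of $e^*$ and nonincreasing to its right, and it is a density. Finally, $|\tilde f_z-f_z|\le C\sigma^\kappa$ and $f_z\ge c$ on $[-\lambda,\lambda]$. The integral in \eqref{goal} is therefore at most $C\sigma^q\le C\tau\delta^q$.

These densities have flat tops. Replacing $\tilde f_z$ by $(1-\zeta)\tilde f_z+\zeta\phi_1(\cdot-e^*)$ makes the mode unique, and changes the law of the sample by at most $n\zeta$ in total variation. Letting $\zeta\to0$ shows that honesty over unique modes implies honesty at each $P_\xi$.

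\smallskip\emph{Smooth construction for $\kappa=2$.}
Assume $f_z''\le-1/K$ on $[-1/K,1/K]$, and take $\sigma=\sqrt\tau\delta$. Fix smooth functions $\psi_1,\psi_2$ supported in $(-1,1)$, with integral zero, such that
\begin{equation}\label{psi}
\psi_1(y)=y,\qquad\psi_2(y)=y^2/2\qquad(|y|\le1/2).
\end{equation}
Define
\[
\begin{gathered}
B=-\sigma^{-2}g(u)\,E_\xi f_z'(e^*),\qquad A=-f_z'(e^*)-Be^*,\\
\tilde f_z(e)=f_z(e)+A\delta\,\psi_1(e/\delta)+B\delta^2\psi_2(e/\delta).
\end{gathered}
\]
We have $E_\xi B=0$. Since $E_\xi(ge^*)=\sigma^2$, also $E_\xi A=0$. By (C4), $|E_\xi f_z'(e^*)|\le C(|\theta|+\sigma^2)\le C\tau\delta$. Hence $|B|\le C\sqrt\tau$ and $|A|\le C\sqrt\tau\delta$, so that
\[
\|(\tilde f_z-f_z)^{(i)}\|_\infty\le C\sqrt\tau\,\delta^{2-i},\qquad i=0,1,2 .
\]
For small $\tau_0$, the function $\tilde f_z$ is positive and strictly concave on $[-2\delta,2\delta]$, and it equals $f_z$ outside $[-\delta,\delta]$. Since $|e^*|\le\delta/2$, we have $\tilde f_z'(e^*)=f_z'(e^*)+A+Be^*=0$. This proves \eqref{goal} with a unique mode. A positive concave function is log-concave, so log-concavity is preserved.

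\smallskip\emph{The mixture is close to $P^n$.}
Let $Q=E_\xi P_\xi^n$, and let $\xi'$ be an independent copy of $\xi$. Then
\[
1+\chi^2(Q,P^n)=E\Big(1+\sum_{l=0}^{k-1}S_l\Big)^n\le E\exp\Big(n\sum_{l=0}^{k-1}S_l\Big),
\]
where
\[
S_l=\int_{\{l\le ku<l+1\}}\int\frac{(\tilde f_z^{\,\xi}-f_z)(\tilde f_z^{\,\xi'}-f_z)}{f_z}\,de\,dP_Z(z).
\]
By \eqref{goal} and (C3), $ES_l=0$ and $|S_l|\le C\tau\delta^q/k$. The variable $S_l$ involves only the signs with indices $l$ and $l+1$. So the even terms are independent, and so are the odd terms. The Cauchy--Schwarz inequality and Hoeffding's lemma give
\[
1+\chi^2(Q,P^n)\le\exp(C\tau^2n^2\delta^{2q}/k)\le\eta^{-C\tau^2}.
\]

Let $\mathcal E=\{\hty_j\le\ty(a)\}$. Honesty gives $Q(\mathcal E)\ge1-\eta$. Hence $P^n(\mathcal E)\ge1-\eta-\chi^2(Q,P^n)^{1/2}$. By the Cauchy--Schwarz inequality, also
\[
P^n(\mathcal E)\ge\frac{Q(\mathcal E)^2}{1+\chi^2(Q,P^n)}\ge\frac9{16}\,\eta^{C\tau^2}\ge\sqrt\eta
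\]
for all $\eta\le1/4$, if $\tau_0$ is small. This is \eqref{miss}.\qed

\subsection*{Proof of Theorem \ref{consist}}
(a) Enumerate as $\Psi_1,\Psi_2,\ldots$ the functions
\[
(z,e)\mapsto1_B(z)\{\chi(se-y)-\chi(se)\}.
\]
Here $B$ is a half-open rational box, $s=\pm1$, $y>0$ is rational, and $\chi\ge0$ is a tent function with rational knots in $(0,\infty)$. Scale each $\Psi_i$ so that it is bounded by $1$ and $1$-Lipschitz in $e$. Put
\[
\Delta(a)=\sum_i2^{-i}\max\big[E\Psi_i\{Z,Y-m_a(Z)\},0\big].
\]
By (C3), $\Delta$ is $K$-Lipschitz for the norm $\sum_j\|a_j\|_1$. Unimodality gives $\Delta(\alpha)=0$.

Conversely, suppose $\Delta(a)=0$. For almost every $z$ and both $s$, the conditional law $F$ of $s\{Y-m_a(z)\}$ satisfies $\int\chi(e-y)\,dF\le\int\chi\,dF$ for all the listed $\chi$ and $y$. By approximation, $F(A+y)\le F(A)$ for all Borel $A\subset(0,\infty)$ and all $y>0$. The distribution function of $F$ is then midpoint concave on $(0,\infty)$, and hence concave there. So $Y$ given $Z$ is unimodal about $m_a(Z)$. Uniqueness of the mode and (C3) give $a=\alpha$ almost everywhere. Thus, for a nonempty compact set $\mathcal K$, $\min_{\mathcal K}\Delta=0$ if and only if $\alpha\in\mathcal K$.

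Choose $\varepsilon_n$-nets $\mathcal K_n\subset\mathcal K$ with at most $n$ points and $\varepsilon_n\to0$. Let $\hat\Delta$ be $\Delta$ with expectations replaced by sample means. Apply Hoeffding's inequality to the first $n$ terms at each point of the net. By the Borel--Cantelli lemma, $\max_{\mathcal K_n}|\hat\Delta-\Delta|\le n^{-1/3}$ eventually, almost surely. Accept $\mathcal K$ if
\[
\min_{\mathcal K_n}\hat\Delta\le K\varepsilon_n+n^{-1/3},
\]
and always reject the empty set. Almost surely, this test eventually decides correctly whether $\alpha\in\mathcal K$.

Write $\cA$ as an increasing union of compact sets $\cA_R$. Let $\hat R$ be the least $R\le n$ for which $\cA_R^{p+1}$ is accepted, or $n$ if there is none. Let $\hty_j$ be the least $i\in\{0,1\}$ for which the compact set $\{a\in\cA_{\hat R}^{p+1}:\ty(a_j)\le i\}$ is accepted, or $2$ if there is none. Almost surely, $\hat R$ is eventually the least $R$ with $\alpha\in\cA_R^{p+1}$. The finitely many remaining tests are eventually correct as well.

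\medskip\noindent
(b) Take a smooth positive log-concave density $f$ with $f(y)=c_f(1-y^2/2)$ on $[-1,1]$. With $\psi_1,\psi_2$ from \eqref{psi}, put
\[
f_{A,B}=f+c_f(A\psi_1-B\psi_2).
\]
There is $c_0\in(0,1/4)$ such that, for $|A|,|B|\le c_0$, this is a smooth log-concave density with $f_{A,B}''<0$ on $[-1,1]$. Its derivative on $[-1/2,1/2]$ is $c_f\{A-(1+B)y\}$, so its mode is $A/(1+B)$.

Let $\mathcal O$ be the set of $(g,w)\in\cA\times C[0,1]$ with both norms below $c_0/4$. For $|\theta|<c_0/4$, let $P_{g,w,\theta}$ give $Y$ the conditional density $f_{A,B}$ with
\[
(A,B)=\begin{cases}\big(g(u),\,0\big),&x^{(1)}=0,\\[2pt]
\big(\{g(u)+\theta\}\{1+w(u)\},\,w(u)\big),&x^{(1)}=1 .\end{cases}
\]
The conditional mode is $g(u)+\theta x^{(1)}$, so this is one of the models in the statement. The sets
\[
\mathcal O_N=\big\{(g,w)\in\mathcal O:\ P^n_{g,w,0}(\hty_1\ne0)\le\eta\text{ for all }n\ge N\big\}
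\]
are relatively closed, and by hypothesis they cover $\mathcal O$. By Baire's theorem, some $\mathcal O_N$ contains an open ball. Let $(g,w)$ be its centre.

Put $\gamma_l(u)=\cos(2\pi lu)$, and let $l\to\infty$ along a sequence on which $\|\gamma_l\|_{\cA}$ is bounded. For a small fixed $\varepsilon>0$, all the pairs
\[
g_l=g+\varepsilon\gamma_l,\qquad w_l=w+\varepsilon(1+w)\gamma_l
\]
lie in the ball. By the Riemann--Lebesgue lemma, weakly in $L_2[0,1]$,
\[
g_l\to g,\qquad w_l\to w,\qquad g_l(1+w_l)\to(g+\varepsilon^2/2)(1+w).
\]
The density $f_{A,B}$ is affine in $(A,B)$. Hence the likelihood ratios of $P_{g_l,w_l,0}$ to $P_{0,0,0}$, which are uniformly bounded, converge weakly in $L_2(P_{0,0,0})$ to that of $P_{g,w,\varepsilon^2/2}$. For fixed $n$ the same holds for their $n$-fold products, because product functions span a dense subspace. Letting $l\to\infty$ gives
\[
P^n_{g,w,\varepsilon^2/2}(\hty_1\ne0)\le\eta\qquad\text{for all }n\ge N .
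\]
This is the claim, with $\theta=\varepsilon^2/2$.\qed

\end{document}
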